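\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbf B^d}
\newcommand{\Sph}{\mathbf S^d}
\newcommand{\Risk}{\mathcal R}

\begin{document}

\title{Sharing Neurons Costs a Factor of Three in Path Norm: Matching Bounds and Double Descent at a Fixed Regularization Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden layer of $m$ ReLU neurons has to supply $k$ functions to the layer above it. We ask how much is gained by letting these functions share neurons, and how much path norm the sharing costs. For $k$ Barron functions of norm at most one in fixed dimension $d\ge2$, we determine the worst-case error in $L^p(P)$ for all $k$ and $m$, all $2\le p\le\infty$, and every finite path norm budget $B\ge1$. The bounds match up to constants, apart from a logarithmic factor in one range. The rate depends on the budget only through whether $B<3$ or $B\ge3$. In $L^2$ with $k\le m^{(d-1)/(d+2)}$, for example, no budget below three improves the rate obtained by giving each function its own neurons, whereas a budget of three divides the error by $k^{3/(2d)}$. Because the threshold is exact, it also controls the path-regularized estimator. We construct teacher networks for which the risk of every global minimizer descends, rises by a polynomial factor and descends again as the width grows. The regularization parameter is the same at all widths, and the effect occurs with no noise and infinite data.
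\end{abstract}

\begin{IEEEkeywords}
Path regularization, Barron space, Neuron sharing, Approximation rates, Discrepancy, Double descent
\end{IEEEkeywords}

\section{Introduction}

\subsection{Hidden Layers and Their Approximation Theory}
The approximation of one function by one hidden layer is well understood. A function of Barron norm one on the unit ball of $\R^d$ can be approximated uniformly by $m$ ReLU neurons with error $O(m^{-1/2-3/(2d)})$ \cite{matousek96,bach,siegel}. A layer inside a deep network has a different task, since it must produce the inputs of all the neurons in the next layer. The hidden layer of a network with several outputs has the same task.

The direct approximation theorem for generalized Barron spaces \cite{ew} meets this task by giving each neuron a private group of neurons in the layer below. In a study of path-regularized networks, Yu \cite{yu} suggests a route to general width vectors, namely extending Matou\v sek's theorem \cite{matousek96} to finitely many measures at once. Such an extension would let the functions share their neurons.

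\subsection{The Path Norm as a Budget}
The path norm \cite{neyshabur} adds up the absolute products of weights along all paths from input to output. The approximation theorems of \cite{ew,yu} require the path norm of the approximant to be at most the norm of the target. This is the convenient form for studying a penalized estimator, and for a single function it costs nothing in the rate \cite{siegel}. We ask whether it still costs nothing for a whole layer:
\begin{quote}
\emph{How much path norm must a layer spend in order to benefit from sharing its neurons?}
\end{quote}

The question bears on the main thesis of \cite{yu}, that double descent can be caused by shrinkage without overfitting. The ascent described there is produced by a regularization parameter that grows with the width. If accuracy at a moderate width has to be bought with extra path norm, then shrinkage can depend on the width even when that parameter is fixed.

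\subsection{Our Contributions}
\begin{enumerate}
\item \emph{We find the optimal approximation rate of a shared layer}, jointly in the width, the number of outputs and the path norm budget.
\item \emph{We show that the rate jumps at exactly three times the norm of the target.} Every smaller budget behaves like the budget one, and every larger finite budget behaves like three. To our knowledge this threshold has not been observed before.
\item \emph{We deduce a double descent of the risk at a width-independent regularization level.} It holds for the population objective, where there is no sample to overfit, and persists for noisy samples of polynomial size.
\end{enumerate}

Sections~\ref{sec:related}--\ref{sec:setup} contain related work, notation and the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} give upper and lower bounds, which Section~\ref{sec:all} combines. Section~\ref{sec:dd} treats double descent, and Sections~\ref{sec:compare} and~\ref{sec:discussion} compare and discuss the results. The proofs are collected in the Supplementary Information.

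\subsection{Main Results at a Glance}
Take $k\le m$ targets of Barron norm at most one, and measure the root mean square of their $L^2(P)$ errors. Let $N=m/k$ be the number of neurons per output. Private neurons give the rate $N^{-1/2-3/(2d)}$. The following rates are worst-case over the targets and $P$.

\textbf{(i) Budget at least three} (Theorem~\ref{thm:main}). The optimal error is of order
\[
k^{-3/(2d)}\,N^{-1/2-3/(2d)} .
\]

\textbf{(ii) Budget below three} (Theorem~\ref{thm:main}). The optimal error is of order
\[
\min\big\{N^{-1/2-3/(2d)},\ k^{-3/(2d)}N^{-2/d}\big\},
\]
up to a logarithmic factor in the second entry.

\textbf{(iii) Double descent} (Theorem~\ref{thm:dd}). For a fixed input distribution and every small $\lambda$, there are a teacher of path norm one and widths $1<m_0<m_\sharp<m_*$ at which the estimator with parameter $\lambda$ behaves as follows, with $c=c(d)>0$.
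\begin{center}
\begin{tabular}{lcccc}
\toprule
Width & $1$ & $m_0$ & $m_\sharp$ & every $m\ge m_*$\\
\midrule
Squared error & $\ge\lambda^{1/2}$ & $\le\lambda^{1+c}$ & $\ge c\lambda$ & $\le\lambda^{1+c}$\\
Path norm & & $3+o(1)$ & $\le2$ & $1+o(1)$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{The mechanism.} Interpolating every neuron of a target on a common grid costs one unit of path norm. The interpolation error can be corrected by a small private sample of the target's neurons. Each sampled neuron enters together with its own interpolant, with the opposite sign, and this costs two more units. The lower bound shows that for suitable targets all three units are needed. At width $m_0$ the estimator pays for the correction. At width $m_\sharp$ the grid is fine enough that the correction is no longer worth its penalty, so the estimator lowers its norm and accepts a larger error.

\textbf{What is not claimed.} Constants depend on $d$. For $p<\infty$, the lower bounds use an input distribution with a singular component, and we do not assert the threshold for uniformly distributed inputs. For $p=\infty$ no distribution is involved. The double descent theorem concerns constructed teachers with one hidden layer and many outputs.

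\section{Related Work}\label{sec:related}
Barron \cite{barron} obtained the rate $m^{-1/2}$ by sampling. The exponent $1/2+3/(2d)$ comes from the approximation of a zonoid by zonotopes. There the lower bound is due to Bourgain, Lindenstrauss and Milman \cite{blm}, and the matching upper bound to Matou\v sek \cite{matousek96} and, in the remaining dimensions, Siegel \cite{siegel}. Bach \cite{bach} made the connection with ReLU networks. Recent work studies weighted constraints on the coefficients \cite{yangshi}. These results concern one function.

The closest work on several outputs is that of Shenouda, Parhi, Lee and Nowak \cite{shenouda}. They show that weight decay favours shared neurons. For the associated vector-valued norm they prove an $m^{-1/2}$ approximation rate with a factor polynomial in the number of outputs.

Several ideas in our upper bounds are borrowed. Subtracting an approximation of each neuron and sampling the remainder goes back to Makovoz \cite{makovoz} and Siegel and Xu \cite{siegelxu}. Thinning a measure by partial colouring and chaining follows \cite{matousek96,siegel}. The convex cells in the proof of Theorem~\ref{thm:one} are a functional form of Macbeath regions, whose use in polytope approximation is described in \cite{arya}. We select them by an extremal argument in the spirit of Lewis \cite{lewis}.

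Double descent was described in \cite{belkin}, and in some linear models tuned regularization removes it \cite{nakkiran}. Wang and Lin \cite{wanglin} derive an upper bound of this shape for regularized two-layer networks. Yu \cite{yu} considers deeper networks and lower bounds under a width-dependent penalty. We take our setting and motivation from \cite{yu}, but use none of its theorems.

\section{Notation}\label{sec:notation}
Throughout, $d\ge2$ and $\sigma(t)=\max\{t,0\}$. The Euclidean norm is $|\cdot|$, the unit ball of $\R^d$ is $\Ball$, and the unit sphere of $\R^{d+1}$ is $\Sph$. For a set, $|\cdot|$ denotes cardinality or volume. We put $\tilde x=(x,1)$ and $\sigma_v(x)=\sigma(v\cdot\tilde x)$.

For a probability measure $P$ on $\Ball$ and $p<\infty$, $\|\cdot\|_p$ is the norm of $L^p(P)$. The norm $\|\cdot\|_\infty$ is the supremum over $\Ball$. In all the results $2\le p\le\infty$, and $p'$ is the conjugate exponent. For $f=(f_1,\dots,f_k)$ we write $\|f\|_p^2=k^{-1}\sum_i\|f_i\|_p^2$. The rates are expressed through
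\[
\alpha=\frac{d+3}{2d},\qquad N=\max\Big\{1,\frac mk\Big\},\qquad \gamma=\min\{k,m\}^{-(1+1/p)/d}.
\]
Positive constants $c,C$ depend only on $d$ and may change from line to line. A subscript $B$ allows dependence on the budget too.

\section{Problem Setup}\label{sec:setup}
The unit ball $W_1^2$ of the Barron space consists of the functions $\int_{\Sph}\sigma_v\,d\mu(v)$ on $\Ball$, where $\mu$ is a signed measure of total variation at most one. A network of width $m$ with $k$ outputs, and its path norm, are given by
\[
g_i(x;\theta)=\sum_{j=1}^m a_{ij}\sigma_{v_j}(x),\qquad
\nu_i(\theta)=\sum_{j=1}^m|a_{ij}|\,|v_j|,\qquad
\nu(\theta)=\frac1k\sum_{i=1}^k\nu_i(\theta).
\]
Thus $\nu$ is the PeSV norm of \cite{yu}, averaged over the outputs. By homogeneity we may take $|v_j|=1$. We study
\[
E_p(k,m,B)=\sup_P\ \sup_{f_1,\dots,f_k\in W_1^2}\ \inf_{\nu(\theta)\le B}\ \|g(\cdot;\theta)-f\|_p ,
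\]
where the infimum is over networks of width $m$. The neurons may depend on $P$ and on all the targets.

\section{Approximation by a Shared Layer}\label{sec:upper}
The first construction spends three units of path norm. Its guarantees hold for each output separately.

\begin{theorem}\label{thm:three}
For every $P$ and all $f_1,\dots,f_k\in W_1^2$, there is a network of width $m$ such that
\[
\nu_i(\theta)\le3,\qquad \|g_i(\cdot;\theta)-f_i\|_p\le C\gamma N^{-\alpha}\qquad(1\le i\le k).
\]
\end{theorem}

The second construction does not increase the norm.

\begin{theorem}\label{thm:one}
For every $P$ and all $f_1,\dots,f_k\in W_1^2$, there is a network of width $m$ with $\nu_i(\theta)\le1$ for all $i$ and
\[
\|g(\cdot;\theta)-f\|_p\le C\min\big\{N^{-\alpha},\ \gamma N^{-2/d}\log^2(2m)\big\}.
\]
\end{theorem}

Theorem~\ref{thm:three} applies directly to the first layer of a deep network. As in \cite{yu}, the path norm of such a network uses the Euclidean norm of each first-layer weight vector.

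\begin{corollary}\label{cor:deep}
Consider a scalar ReLU network of any depth $L\ge3$, with path norm $V$ and $k$ neurons in its second hidden layer. Its first hidden layer can be replaced by one of width $m$ so that the path norm is at most $3V$ and the output changes by at most $C\gamma N^{-\alpha}V$ in $\|\cdot\|_p$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

\subsection{One Distribution and a Family of Teachers}
Write $x=(t,y)\in\R\times\R^{d-1}$ and $\xi=(y,1)\in\R^d$. Fix a probability measure $\omega$ on $\R^{d-1}$ with a smooth density supported in $\{|y|\le1/2\}$. Let $P_d$ be the law of $(t,y)$, where $t$ is uniform on $[-1/2,1/2]$ and, independently,
\[
y\sim\frac12\,\omega+\frac12\sum_{j\ge4}\frac{3}{j(j-1)}\,\delta_{y_j},\qquad y_j=(j^{1-d},\dots,j^{-2},j^{-1}).
\]
This measure is supported in $\Ball$. To a finite set $A\subset\R^d$ we associate the average of unit neurons
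\[
f_A(x)=\frac1{|A|}\sum_{q\in A}\frac{\sigma(t-q\cdot\xi)}{\sqrt{1+|q|^2}}\ \in W_1^2 .
\]
Given $\ell>0$ and positive integers $M,\kappa$, consider the $\kappa^d$ translates of a lattice
\[
A_z=\frac{\ell}{M}\big(z+\{0,\dots,M-1\}^d\big)\subset[0,\ell)^d,\qquad z\in\kappa^{-1}\{0,\dots,\kappa-1\}^d .
\]
For $k\ge\kappa^d$, the \emph{lattice teacher} with parameters $(\ell,M,\kappa)$ has $k$ outputs that run cyclically through the functions $f_{A_z}$. It has width $(\kappa M)^d$ and path norm one.

\subsection{A Floor on the Path Norm}
The next inequality says that a network which is accurate, and much narrower than the teacher, must have path norm almost three.

\begin{proposition}\label{prop:floor}
There is an integer $C_0=C_0(d)$ with the following property. Let $D\ge C_0$ be an integer, let $f^*$ be a lattice teacher with $\ell\le D^{-C_0}$, and let $1/\kappa\le\tau\le1$. For $P=P_d$, every network of width $m$ satisfies
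\[
\nu(\theta)\ge3-\frac{C_0}{D}-D^{C_0}\left[m\Big(\frac{\tau}{M}\Big)^d+\frac{M^2\tau^{-1-1/p}+M^{(d+3)/2}}{\ell^{1+1/p}}\,\|g(\cdot;\theta)-f^*\|_p\right].
\]
\end{proposition}

\begin{theorem}\label{thm:lower}
\textup{(a)} If $1\le B<\infty$, then $E_p(k,m,B)\ge c_B\,\gamma N^{-\alpha}$.

\textup{(b)} If $1\le B<3$, then $E_p(k,m,B)\ge c_B\min\{N^{-\alpha},\gamma N^{-2/d}\}$.
\end{theorem}

\section{Encompassing Results}\label{sec:all}
Theorems~\ref{thm:three}, \ref{thm:one} and~\ref{thm:lower} together give the answer to our question.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $2\le p\le\infty$ and $k,m\ge1$. If $3\le B<\infty$, then
\[
c_B\,\gamma N^{-\alpha}\le E_p(k,m,B)\le C\gamma N^{-\alpha}.
\]
If $1\le B<3$, then
\[
c_B\min\{N^{-\alpha},\gamma N^{-2/d}\}\le E_p(k,m,B)\le C\min\{N^{-\alpha},\gamma N^{-2/d}\log^2(2m)\}.
\]
\end{theorem}

\begin{remark}[The size of the jump]
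For $1\le B<3$ and $k\le m$,
\[
\frac{E_p(k,m,B)}{E_p(k,m,3)}\ge c_B\min\big\{k^{(1+1/p)/d},\ (m/k)^{(d-1)/(2d)}\big\}.
\]
This diverges whenever $k$ and $m/k$ both do. In the range $k^{1+1/p}\le N^{(d-1)/2}$, the rate below the threshold is $N^{-\alpha}$ with no logarithmic gap. Private neurons are then optimal, and sharing gains at most a constant factor.
\end{remark}

\section{The Double Descent of the Risk}\label{sec:dd}
For a teacher $f^*$, define the risk and the population objective by
\[
\Risk(\theta)=\|g(\cdot;\theta)-f^*\|_2^2,\qquad J(\theta)=\tfrac12\Risk(\theta)+\lambda\nu(\theta).
\]
A \emph{near-minimizer at width $m$} is a network $\hat\theta_m$ of that width whose objective is within $\lambda^2$ of the minimum over that width. Every global minimizer is one.

\begin{theorem}[Double descent at fixed $\lambda$]\label{thm:dd}
Let $P=P_d$. For every sufficiently small $\lambda>0$, there are a lattice teacher with $k\le\lambda^{-d}$ outputs and widths $1<m_0<m_\sharp<m_*$ such that all near-minimizers satisfy
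\begin{align*}
\Risk(\hat\theta_1)&\ge\lambda^{1/2},\\
\Risk(\hat\theta_{m_0})&\le\lambda^{1+c}, & |\nu(\hat\theta_{m_0})-3|&\le\lambda^c,\\
\Risk(\hat\theta_{m_\sharp})&\ge c\lambda, & \nu(\hat\theta_{m_\sharp})&\le2,\\
\Risk(\hat\theta_m)&\le\lambda^{1+c}, & |\nu(\hat\theta_m)-1|&\le\lambda^c\qquad(m\ge m_*).
\end{align*}
\end{theorem}

\begin{remark}[Why the exact threshold is needed]
Comparison with an accurate network of norm $B_+$ gives $\Risk\le2\lambda(B_+-\nu)+o(\lambda)$. A floor $\nu\ge B_-$ turns this into $\Risk\le2\lambda(B_+-B_-)+o(\lambda)$. Unless the two constants agree, this is of the same order as the peak. The valley at $m_0$ is obtained because Theorem~\ref{thm:three} and Proposition~\ref{prop:floor} both give the constant three.
\end{remark}

Now let $x_1,\dots,x_n$ be independent with law $P_d$, and let $Y_s=f^*(x_s)+\epsilon_s$. The noise vectors are independent of each other and of the inputs, with law $\mathcal N(0,\sigma_\epsilon^2I_k)$ and $\sigma_\epsilon\le1$. The empirical objective is
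\[
J_n(\theta)=\frac1{2nk}\sum_{s=1}^n|Y_s-g(x_s;\theta)|^2+\lambda\nu(\theta).
\]

\begin{corollary}\label{cor:sample}
If $n\ge\lambda^{-4d-15}$, then with probability at least $1-C\lambda$ the conclusions of Theorem~\ref{thm:dd} hold for all global minimizers of $J_n$, simultaneously at all the widths listed. For $\lambda=n^{-1/(4d+15)}$, the peak exceeds both the valley and the final level by a positive power of $n$.
\end{corollary}

\section{Comparison with Existing Results}\label{sec:compare}
For $k\le m$, private sampling as in \cite{barron,ew} gives the error $N^{-1/2}$ in $L^2$. Applying the optimal scalar theorem \cite{siegel} to each output gives $N^{-\alpha}$. Theorem~\ref{thm:three} improves the latter by the factor $k^{-(1+1/p)/d}$. Theorem~\ref{thm:lower} shows that this gain is the largest possible at finite budget, and that a norm-preserving theorem cannot attain it. The case $p=\infty$ provides, for ReLU networks, the extension to several measures suggested in \cite{yu}.

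The error floors of \cite{yu} depend on the width through the regularization parameter and through an approximation error that is nonincreasing. They therefore cannot produce an ascent when $\lambda$ is fixed. In Theorem~\ref{thm:dd} the objective is the same at all widths, and only the set of admissible networks grows. The minimum of $J$ can only decrease, while its split between risk and penalty changes.

\section{Discussion}\label{sec:discussion}
\begin{enumerate}
\item The constant in the norm bound of an approximation theorem can determine the exponent of its rate. For a shared layer, the requirement $\nu\le1$ can lose a power of the number of outputs.
\item We have not removed the logarithm in Theorem~\ref{thm:one}, and our lower bounds do not cover unrestricted coefficients.
\item Corollary~\ref{cor:deep} treats one layer of a deep network. We do not know whether sharing in several layers forces the factors of three to multiply.
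\end{enumerate}

\section{Supplementary Information}

\subsection{Results used in the proofs}
\begin{enumerate}
\item[(F1)] \cite[Theorem 1]{siegel}. For every probability measure $\mu$ on $\Sph$ and every integer $s\ge1$, there is a probability measure $\mu'$ on at most $s$ points with $\sup_{z\in\Sph}\big|\int|v\cdot z|\,d(\mu-\mu')(v)\big|\le Cs^{-\alpha}$.
\item[(F2)] \cite{bi}. For $0<\varepsilon\le1$, a convex body in the unit ball of $\R^{d+1}$ contains a polytope with at most $C\varepsilon^{-d/2}$ vertices that is within Hausdorff distance $\varepsilon$ of it.
\item[(F3)] \cite{haussler}, in the form of \cite[Lemma 5.14]{matousekbook}. Suppose a system of subsets of a finite set has $O(s^d)$ traces on any $s$ elements. A subfamily whose pairwise symmetric differences exceed a fraction $\varepsilon\le1$ of the ground set has $O(\varepsilon^{-d})$ members.
\item[(F4)] \cite{lm}. If $b_l\in\R^s$ and $t_l\ge0$ satisfy $\sum_le^{-t_l^2/16}\le s/16$, then some $a\in[-1,1]^s$ has at least $s/2$ coordinates equal to $\pm1$ and satisfies $|a\cdot b_l|\le t_l|b_l|$ for all $l$. The published version has finitely many constraints and coordinates arbitrarily close to $\pm1$. This version, with countably many constraints, follows by compactness.
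\item[(F5)] \cite{wendel}. The convex hull of $s\ge1$ independent uniform points in a centrally symmetric convex body in $\R^d$ misses the centre with probability $2^{1-s}\sum_{l<d}\binom{s-1}{l}\le C(2/3)^s$.
\end{enumerate}

\subsection{Proofs of the results in Section~\ref{sec:upper}}
The claimed rates change by bounded factors when $k$ or $m$ does. It is therefore enough to use $Cm$ neurons, since the zero network handles bounded $m$. Splitting each representing measure into its positive and negative parts, we may assume that $f_i=\int\sigma_v\,d\mu_i$ with $\mu_i$ a probability measure. Moving the mass to a sufficiently fine net, we may also assume that $\mu_i$ has finite support. Put $h=m^{-1/d}$.

\begin{lemma}[Private neurons]\label{lem:private}
Each $f_i$ is within $CN^{-\alpha}$, uniformly, of a convex combination of at most $CN$ unit neurons.
\end{lemma}

\begin{proof}
Let $\sum_ja_j\delta_{v_j}$ be given by (F1) with $s=\lceil N\rceil$, and let $\varepsilon$ be its error. The vector $b=\int v\,d\mu_i$ satisfies $b\cdot z\le\sum_ja_j|v_j\cdot z|+\varepsilon$ for all unit $z$. By separation, $b$ is within $\varepsilon$ of a point $\sum_ja_jt_jv_j$ with $|t_j|\le1$. Now
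\[
\sum_ja_j\Big(\frac{1+t_j}2\sigma_{v_j}+\frac{1-t_j}2\sigma_{-v_j}\Big)(x)=\frac12\sum_ja_j|v_j\cdot\tilde x|+\frac12\sum_ja_jt_jv_j\cdot\tilde x .
\]
This differs from $f_i(x)=\frac12\int|v\cdot\tilde x|\,d\mu_i+\frac12b\cdot\tilde x$ by at most $\sqrt2\,\varepsilon$.
\end{proof}

\begin{lemma}[A common grid]\label{lem:grid}
There is a set of at most $Cm$ points of $\Sph$, depending only on $P$ and $m$, with the following property. Every $v\in\Sph$ has an interpolant $I_v=\sum_jc_j\sigma_{u_j}$, with at most $d+2$ points $u_j$ from the set and $c_j\ge0$, such that the remainder $\phi_v=I_v-\sigma_v$ satisfies
\[
\sum_jc_j\le1+3h^2,\qquad0\le\phi_v\le Ch,\qquad\int\phi_v\,dP\le2h^2 .
\]
\end{lemma}

\begin{proof}
The norm $\|v\|_*=|v|+\int|v\cdot\tilde x|\,dP$ lies between $|v|$ and $3|v|$. Apply (F2) to its unit ball with $\varepsilon=h^2/6$. Comparison of support functions shows that the resulting polytope, dilated by $1+h^2$, contains that ball. Let the set consist of its nonzero vertices, rescaled to Euclidean length one. By Carath\'eodory's theorem, $v=\sum_jc_ju_j$ with at most $d+2$ terms, $c_j\ge0$ and $\sum_jc_j\|u_j\|_*\le(1+h^2)\|v\|_*$.

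Since $\sigma(t)=(|t|+t)/2$, this inequality implies
\[
\Big(\sum_jc_j-1\Big)+2\int\phi_v\,dP\le3h^2 .
\]
Both the bracket and $\phi_v$ are nonnegative by sublinearity. Moreover $\sum_jc_j|u_j-v|^2=2(\sum_jc_j-1)\le6h^2$. The Cauchy--Schwarz inequality, applied to $\phi_v=\sum_jc_j(\sigma_{u_j}-\sigma_v)+(\sum_jc_j-1)\sigma_v$, now gives $\phi_v\le Ch$.
\end{proof}

\begin{lemma}[Sampling the remainder]\label{lem:sample}
For every finitely supported probability measure $\mu$ on $\Sph$, there is a probability measure $\mu'$ with at most $CN$ atoms such that $r=\int\phi_v\,d(\mu-\mu')$ satisfies
\[
\|r\|_\infty\le ChN^{-1/2-1/(2d)},\qquad\|r\|_2\le Ch^{3/2}N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Normalize $\bar\phi_v=\phi_v/(Ch)$ so that $0\le\bar\phi_v\le1$. Then $\|\bar\phi_v\|_2^2\le Ch$.

We first show that for any $v_1,\dots,v_s$ and $0<\varepsilon\le1$, the set $X=\{(\bar\phi_{v_j}(x))_{j\le s}:x\in\Ball\}$ contains a Euclidean $\varepsilon\sqrt s$-net of size $C\varepsilon^{-2d}$. Associate to $x$ the set of pairs $(j,t)$ with $\bar\phi_{v_j}(x)>t$, where $t$ runs over a fine uniform grid in $[0,1]$. Membership of one pair is determined by the signs of boundedly many affine functions of $x$: the preactivations in $\bar\phi_{v_j}$, and its possible affine pieces minus $t$. Any $u$ affine functions on $\R^d$ have $O(u^d)$ sign patterns, so (F3) applies. It gives a net of size $C\varepsilon^{-2d}$ and radius $\varepsilon^2s$ in $\ell_1$. As all coordinates lie in $[0,1]$, this is the required Euclidean net.

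Suppose $\mu$ has $2s$ or $2s+1$ atoms, with $s$ larger than a suitable constant. Its $s$ lightest atoms $v_j$ have weights $w_j\le1/s$. For these atoms take nets $X_l\subset X$ at the scales $\varepsilon_l=2^{-l}As^{-1/(2d)}$, $l\ge0$, where $A$ is a large constant. Thus $|X_l|\le CA^{-2d}4^{dl}s$. Apply (F4) with the following constraints, where $w\circ b=(w_jb_j)_j$.
\begin{itemize}
\item Use threshold zero for $w$, for all $w\circ b$ with $b\in X_0$, and for the top $\lfloor s/64\rfloor$ eigenvectors of the Gram matrix $G$ of the functions $w_j\bar\phi_{v_j}$ in $L^2(P)$.
\item For $l\ge1$ and $b\in X_l$, use threshold $8\sqrt{dl}$ for $w\circ(b-b')$, where $b'$ is a point of $X_{l-1}$ nearest to $b$.
\end{itemize}
The sum in (F4) is at most $1+s/64+CA^{-2d}s\le s/16$. The resulting vector $a$ has $\sum_ja_jw_j=0$. Chaining through the nets gives
\[
\Big\|\sum_ja_jw_j\bar\phi_{v_j}\Big\|_\infty\le\sum_{l\ge1}8\sqrt{dl}\,\frac{\varepsilon_{l-1}}{\sqrt s}\le Cs^{-1/2-1/(2d)} .
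\]
The remaining eigenvalues of $G$ are at most $64\operatorname{tr}G/s$, so
\[
\Big\|\sum_ja_jw_j\bar\phi_{v_j}\Big\|_2^2=a^\top Ga\le64\operatorname{tr}G\le Ch/s .
\]

Replace $w_j$ by $w_j(1+a_j)$ for all $j$, or by $w_j(1-a_j)$ for all $j$. Both choices give probability measures, and one of them removes at least $s/4$ atoms. Repeat until at most $CN$ atoms remain. The support sizes decrease geometrically, so the errors sum to the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
If $k>m$, take $g_i=(1+3h^2)^{-1}\int I_v\,d\mu_i$. By Lemma~\ref{lem:grid}, $\|\phi_v\|_p\le Ch^{1+1/p}$. This network therefore has $\nu_i\le1$ and error at most $Ch^{1+1/p}=C\gamma$.

If $k\le m$, let $\mu_i'$ be given by Lemma~\ref{lem:sample} and put
\[
g_i'=\int I_v\,d\mu_i-\int I_v\,d\mu_i'+\int\sigma_v\,d\mu_i' .
\]
These functions use at most $Cm+CkN\le Cm$ neurons in total, and each has path norm at most $3+6h^2$. Also $g_i'-f_i=\int\phi_v\,d(\mu_i-\mu_i')$. Since $h=(kN)^{-1/d}$, the two bounds of Lemma~\ref{lem:sample} are $Ck^{-1/d}N^{-\alpha}$ and $Ck^{-3/(2d)}N^{-\alpha}$. The inequality $\|r\|_p\le\|r\|_2^{2/p}\|r\|_\infty^{1-2/p}$ gives $\|g_i'-f_i\|_p\le C\gamma N^{-\alpha}$.

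To remove the excess $6h^2$, let $g_i''$ be given by Lemma~\ref{lem:private}. Put $\eta=\min\{1,3h^2\}$ and $g_i=(1-\eta)g_i'+\eta g_i''$. The path norm is at most $(1-\eta)(3+6h^2)+\eta\le3$. The additional error is at most $Ch^2N^{-\alpha}\le C\gamma N^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The case $k>m$ was settled in the preceding proof. For $k\le m$, Lemma~\ref{lem:private} gives the bound $CN^{-\alpha}$. It remains to reach error $C\varepsilon$, where
\[
\varepsilon=\gamma N^{-2/d}\log^2(2m)=k^{1/(p'd)}m^{-2/d}\log^2(2m).
\]
We may assume $\varepsilon\le1/2$.

Rescale the neurons to the boundary of $[-1,1]^{d+1}$, and treat its $2(d+1)$ faces separately. On one face the targets have the form $\int\sigma(z_0+w\cdot z)\,d\mu_i(w)$. Here $(z_0,z)$ is a fixed signed permutation of $\tilde x$, and $\mu_i$ is a finitely supported nonnegative measure on $[-1,1]^d$ of mass at most one. The path norm is $\int\sqrt{1+|w|^2}\,d\mu_i$.

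\emph{Step 1: a cell around each neuron.}
For $p<\infty$, let $\mathcal Q$ consist of the measures $Q=q\,dP$ with $q\ge0$ and $\|q\|_{p'}\le1$, and put $Q'=q^{p'}dP$. For $p=\infty$, let $\mathcal Q$ consist of all nonnegative measures on $\Ball$ of mass at most one, and put $Q'=Q$. In both cases $\mathcal Q$ is convex and weakly compact, and $Q$ and $Q'$ have mass at most one. Also $\|r\|_p=\sup_{Q\in\mathcal Q}\int r\,dQ$ for continuous $r\ge0$.

The convex function $F_Q(w)=\frac12|w|^2+\int\sigma(z_0+w\cdot z)\,dQ$ has second difference
\[
H_Q(w,u)=F_Q(w+u)+F_Q(w-u)-2F_Q(w)=|u|^2+\int\Delta_{w,u}\,dQ,
\]
where $\Delta_{w,u}(x)=(|u\cdot z|-|z_0+w\cdot z|)_+$. Choose $Q_i\in\mathcal Q$ to minimize
\begin{equation}\label{eq:gibbs}
\int\log\Big(\int_{\R^d}e^{-H_Q(w,u)/\varepsilon}\,du\Big)d\mu_i(w).
\end{equation}
The minimum exists by dominated convergence. Define the symmetric convex body $S_i(w)=\{u:H_{Q_i}(w,u)\le\varepsilon\}$. Let $\E_w$ denote expectation over a vector $U$ whose density is proportional to $e^{-H_{Q_i}(w,u)/\varepsilon}$.

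By convexity, $\{u:H_{Q_i}(w,u)\le t\varepsilon\}\subset tS_i(w)$ for $t\ge1$. Hence the normalizing integral is comparable to $|S_i(w)|$, and $\E_wH_{Q_i}(w,U)\le C\varepsilon$. Put $\bar\Delta_i=\int\E_w\Delta_{w,U}\,d\mu_i(w)$. Differentiating \eqref{eq:gibbs} along the segment from $Q_i$ to any $Q\in\mathcal Q$ gives $\int\bar\Delta_i\,dQ\le\int\bar\Delta_i\,dQ_i\le C\varepsilon$. Thus
\begin{equation}\label{eq:envelope}
\|\bar\Delta_i\|_p\le C\varepsilon .
\end{equation}

\emph{Step 2: rounding inside the cells.}
Fix $x$, and let $u^*$ maximize $u\cdot z$ over $S=S_i(w)$. The set $\frac34u^*+\frac14S$ lies in $S$, so it contains $U$ with probability at least $c$. On this set $U\cdot z\ge\frac12u^*\cdot z$. It follows that $\Delta_{w,u}\le C\,\E_w\Delta_{w,U}$ pointwise, for every $u\in\frac12S$.

Suppose $w$ is a convex combination $\sum_jc_j(w+u_j)$ with $u_j\in\frac12S$. Jensen's inequality, applied to the points $w+u_j$ and to the points $w-u_j$, gives
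\[
0\le\sum_jc_j\sigma\big(z_0+(w+u_j)\cdot z\big)-\sigma(z_0+w\cdot z)\le\sum_jc_j\Delta_{w,u_j}\le C\,\E_w\Delta_{w,U}.
\]
By \eqref{eq:envelope}, replacing any of the atoms of $\mu_i$ in this way causes error at most $C\varepsilon$. Since $|u_j|^2\le\varepsilon$, we have $\sum_jc_j\sqrt{1+|w+u_j|^2}\le\sqrt{1+|w|^2+\varepsilon}$. Dividing the result by $1+\varepsilon$ therefore restores the path norm, with a further error $C\varepsilon$.

\emph{Step 3: a common set of rounding points.}
We claim that
\begin{equation}\label{eq:slow}
S_i(w')\subset5S_i(w)\qquad\text{for }w'\in w+\tfrac12S_i(w).
\end{equation}
Subtract a supporting affine function from $F_{Q_i}$ to obtain $F\ge0$ with $F(w)=0$. Write $w'=w+a/2$ with $a\in S_i(w)$. Then $F(w\pm a)\le\varepsilon$ and $F(w')\le\varepsilon/2$. For $u\in S_i(w')$ this gives $F(w'\pm u)\le2\varepsilon$. Since $w\pm\frac23u=\frac23(w'\pm u)+\frac13(w-a)$, we get $H_{Q_i}(w,\frac23u)\le\frac{10}3\varepsilon$. By convexity $u/5\in S_i(w)$, proving \eqref{eq:slow}.

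Take a Poisson process on $[-2,2]^d$ with intensity $A\log(1/\varepsilon)\max_i|S_i(w)|^{-1}$, where $A$ is a large constant. For each atom $w$ of $\mu_i$, \eqref{eq:slow} shows that the process contains a uniform Poisson sample of $w+\frac12S_i(w)$ with mean $10^{-d}A\log(1/\varepsilon)$. By (F5), the atom can be rounded to points of the process except with probability $C\varepsilon^2$. Discard the atoms for which this fails. The discarded mass of each $\mu_i$ is at most one and has expectation at most $C\varepsilon^2$. Hence the expected mean square error of the resulting network is at most $C\varepsilon^2$.

\emph{Step 4: counting the points.}
Put
\[
G_Q(w)=I+\int\frac{zz^\top}{|z_0+w\cdot z|+\varepsilon}\,dQ .
\]
The inequality $(|a|-|b|)_+\le\varepsilon/2+a^2/(|b|+\varepsilon)$ shows that $S_i(w)$ contains the ellipsoid $\{u:u^\top G_{Q_i}(w)u\le\varepsilon/2\}$. Thus $|S_i(w)|^{-1}\le C\varepsilon^{-d/2}(\det G_{Q_i}(w))^{1/2}$.

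We use the Cauchy--Binet formula
\[
\det\int zz^\top d\pi=\frac1{d!}\int\det(z^{(1)},\dots,z^{(d)})^2\,d\pi^{\otimes d},
\]
representing the identity matrix by unit masses at the coordinate vectors. H\"older's inequality in this formula gives
\[
\det G_Q\le(\det G_P)^{1/p}(\det G_{Q'})^{1/p'} .
\]
The formula also gives $\int_{[-2,2]^d}\det G_Q(w)\,dw\le C\log^d(1/\varepsilon)$ for every $Q$ of mass at most one. Indeed, for linearly independent $z^{(1)},\dots,z^{(d)}$, substitute $t_j=w\cdot z^{(j)}$. The Jacobian cancels one of the two determinants, the other is bounded, and each variable $t_j$ contributes at most $C\log(1/\varepsilon)$.

Bound $\max_i\det G_{Q_i'}$ by the sum over $i$, and apply H\"older's inequality on $[-2,2]^d$ with exponents $2p$, $2p'$ and $2$. The expected number of points is then at most
\[
C\varepsilon^{-d/2}k^{1/(2p')}\log^{1+d/2}(1/\varepsilon)\le Cm,
\]
because $\log(1/\varepsilon)\le C\log(2m)$ and $d\ge2$. By Markov's inequality, some realization has both at most $Cm$ points and error at most $C\varepsilon$.
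\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Delete second-layer neurons with zero incoming path norm. Rescale the others so that their preactivations $f_i$ have path norm one. Let $\pi_i$ be the sum of the absolute weight products over paths from neuron $i$ to the output, so that $\sum_i\pi_i=V$. Replace $f_i$ by the function $g_i$ of Theorem~\ref{thm:three}. The new path norm is $\sum_i\pi_i\nu_i\le3V$. Since $\sigma$ is $1$-Lipschitz, the output changes pointwise by at most $\sum_i\pi_i|f_i-g_i|$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:lower}}
From now on $P=P_d$. The \emph{label} of a unit neuron $v=(v_0,v')\in\R\times\R^d$ with $v_0\ne0$ is $u=-v'/v_0$. Neurons with $v_0=0$ have no label.

Let $\varphi(t,y)$ be bounded, measurable, smooth in $t$, and supported in $|t|<1/2$. We call
\[
\Psi(u)=\E_y\,\varphi(u\cdot\xi,y)
\]
a \emph{certificate} of \emph{cost} $\|\partial_t^2\varphi\|_{p'}$. Certificates can be added, and their costs are subadditive. An average over $\omega$, or an evaluation at $y_j$, is also a certificate, because $\omega$ and $\delta_{y_j}$ have densities at most $2$ and $j^2$ with respect to the law of $y$.

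The second derivative of $\sigma_v$ in $t$ is a point mass $|v_0|$ at $t=u\cdot\xi$. Hence $\int\sigma_v\,\partial_t^2\varphi\,dP_d=|v_0|\Psi(u)$, and the integral vanishes if $v_0=0$. If $|\Psi|\le b$ at all labels of a network, H\"older's inequality gives
\begin{equation}\label{eq:cert}
b\,\nu_i(\theta)+\operatorname{cost}(\Psi)\,\|g_i-f_A\|_p\ \ge\ \frac1{|A|}\sum_{q\in A}\frac{\Psi(q)}{\sqrt{1+|q|^2}} .
\end{equation}

\begin{lemma}[Bumps]\label{lem:bumps}
Let $0<\eta<1$ and $0<\delta\le r\le1$. Let $Y\subset\{|u|\le1/4\}$ be $\delta$-separated with diameter at most $r$, and let $|c_q|\le1$ for $q\in Y$. There is a certificate $\psi$ of cost at most $C\eta^{-2}r^{-1-1/p}(r/\delta)^{(d+3)/2}$ such that
\begin{enumerate}
\item[(a)] $|\psi|\le1+\eta$ everywhere;
\item[(b)] $|\psi(u)|\le\eta$ if $\operatorname{dist}(u,Y)\ge\delta/2$;
\item[(c)] $|\psi(u)-c_q|\le2\eta$ if $q\in Y$ and $|u-q|\le c\eta^2\delta$.
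\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rho\in C_c^\infty(-1,1)$ with $\rho(0)=1=\max|\rho|$ that is the $(d+1)$st derivative of a compactly supported function. It is obtained by translating and rescaling such a derivative. The function $\beta(u)=\int\rho(u\cdot\xi)\,d\omega$ is Lipschitz, with $\beta(0)=1$ and $|\beta|\le1$. Moreover,
\begin{equation}\label{eq:decay}
|\beta(u)|\le C(1+|u|)^{-d-1}.
\end{equation}
To see this, write $u=(u',u_d)$. The integral vanishes unless $|u_d|\le1+|u'|/2$. Integrating by parts $d+1$ times in $y$, in the direction of $u'$, bounds it by $C|u'|^{-d-1}$. The autocorrelation $\rho_2$ of $\rho''$ is also the $(d+1)$st derivative of a compactly supported smooth function. So $\beta_2(u)=\int\rho_2(u\cdot\xi)\,d\omega$ satisfies \eqref{eq:decay} too.

Let $s=c\eta\delta$ and $\psi(u)=\sum_qc_q\beta((u-q)/s)$. By separation and \eqref{eq:decay}, the terms with $|u-q|\ge\delta/2$ contribute at most $C(s/\delta)^{d+1}\le\eta$. There is at most one other term. This proves (a) and (b), and the Lipschitz bound on $\beta$ gives (c).

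The function $\psi$ is obtained by averaging over $\omega$ the profile $\varphi(t,y)=\sum_qc_q\rho((t-q\cdot\xi)/s)$, which is supported in $|t|<1/2$. We have
\[
\iint|\partial_t^2\varphi|^2\,dt\,d\omega=s^{-3}\sum_{q,q'}c_qc_{q'}\beta_2\Big(\frac{q-q'}s\Big)\le Cs^{-3}|Y|\le Cs^{-3}(r/\delta)^d .
\]
For each $y$, the support in $t$ has length at most $Cr$. Passing from $L^2$ to $L^{p'}$ thus gains a factor $Cr^{1/2-1/p}$, which gives the stated cost.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
For each output we build a certificate that is close to three at most of its neurons, and of modulus at most about one at all labels of the network.

For $D<j\le2D$, put $\xi_j=(y_j,1)$ and $n_j=j^{d-1}\xi_j=(1,j,\dots,j^{d-1})$. Any $d$ of the $n_j$ are the rows of an invertible integer Vandermonde matrix $V$. By Cramer's rule there is an integer $K$, with $D\le K\le D^C$, that bounds all the quantities $|n_j|$, $|\det V|$ and $\|V^{-1}\|_{\ell_\infty\to\ell_2}$. The set
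\[
\Gamma=\bigcup_{q=1}^Kq^{-1}\Z^d
\]
contains $\Z^d$ and every $V^{-1}\Z^d$, and it is $K^{-2}$-separated. Put $\delta=\ell/M$ and $\tau'=\tau K^{-6}$. For large $C_0$ we have $2dK^2\ell\le1/4$.

\emph{Step 1: a certificate concentrated near lattice hyperplanes.}
Fix $b\in C_c^\infty(-1,1)$ with $0\le b\le1=b(0)$. For an output with shift $z$, define
\[
\chi(u)=\frac1D\sum_{D<j\le2D}\ \sum_{l\in\Z,\ |l|\le dKM}b\Big(\frac{n_j\cdot(u/\delta-z)-l}{\tau'}\Big).
\]
For fixed $j$ the summands have disjoint supports. Hence $0\le\chi\le1$, and $\chi=1$ on $A_z$.

The $j$th inner sum is a function of $t=u\cdot\xi_j$ supported in $|t|\le3dK\ell<1/2$. Its second derivative is at most $CK^2(\delta\tau')^{-2}$, and vanishes outside a set of length $CKM\delta\tau'$. So $\chi$ is a certificate of cost at most $D^CM^2(\ell\tau)^{-1-1/p}$.

\emph{Step 2: few labels have a large value of $\chi$.}
Say that the output \emph{captures} a label $u$ if $\chi(u)\ge d/D$. Then at least $d$ of the inner sums are nonzero. Solving the corresponding linear system, we find $\zeta\in\Gamma$ with
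\[
|u/\delta-z-\zeta|\le K\tau',\qquad|\zeta|\le dK^2M .
\]
Call $\delta(z+\zeta)$ the \emph{anchor} of $u$. Its norm is at most $2dK^2\ell$.

Fix $u$ and let $z\in[0,1)^d$ vary. Only $CK^{2d}$ points $\zeta$ can occur. Each accounts for at most $(2\tau\kappa+1)^d\le(3\tau\kappa)^d$ shifts, and each shift is used by at most a fraction $2\kappa^{-d}$ of the outputs. Thus $u$ is captured by at most a fraction $D^C\tau^d$ of the outputs. The mean number of anchors per output is at most $D^Cm\tau^d$.

\emph{Step 3: correcting the certificate at the anchors.}
Let $Y$ be the union of $A_z$ and the anchors of this output. It is $\delta K^{-2}$-separated and has diameter at most $4dK^2\ell$. Apply Lemma~\ref{lem:bumps} with $\eta=1/D$, taking $c_q=-1$ at anchors and $c_q=1$ at the other points of $Y$. The resulting $\psi$ has cost at most $D^C\ell^{-1-1/p}M^{(d+3)/2}$. A captured label is within $\delta K^{-5}\le cD^{-2}\delta K^{-2}$ of its anchor, so part (c) of the lemma applies to it.

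The certificate $\Psi=2\chi+\psi$ has the following values.
\begin{itemize}
\item At a captured label, $2\chi\in[0,2]$ and $|\psi+1|\le2/D$, so $|\Psi|\le1+2/D$.
\item At any other label, $2\chi<2d/D$, so $|\Psi|\le1+(2d+1)/D$.
\item At a point of $A_z$ that is not an anchor, $\Psi\ge3-2/D$.
\item At the remaining points of $A_z$, $\Psi\ge0$.
\end{itemize}
On $A_z$ we also have $(1+|q|^2)^{-1/2}\ge1-1/D$. Apply \eqref{eq:cert} and average over the outputs. Since a mean is at most the root mean square, we obtain
\[
\Big(1+\frac CD\Big)\nu(\theta)+D^C\,\frac{M^2\tau^{-1-1/p}+M^{(d+3)/2}}{\ell^{1+1/p}}\,\|g-f^*\|_p\ \ge\ 3-\frac CD-\frac{D^Cm\tau^d}{M^d}.
\]
If $\nu(\theta)\le3$, this gives the claim for large $C_0$. Otherwise the claim is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kappa=\lfloor\min\{k,m\}^{1/d}\rfloor$. Then $\kappa^{-1-1/p}$ is comparable to $\gamma$, and $m/\kappa^d$ is comparable to $N$.

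(a) Divide $[0,1/(4\sqrt d))^d$ into $\kappa^d$ equal half-open cubes, and each cube into $M^d$ equal half-open cells, where $M=\lceil(4m)^{1/d}/\kappa\rceil$. Assign the cubes cyclically to the outputs. The target of an output is $f_A$, where $A$ is the set of cell centres in its cube. The mean number of labels in an output's cube is at most $2m/\kappa^d\le M^d/2$.

Let $Y\subset A$ consist of the centres of the cells that contain no label. Apply Lemma~\ref{lem:bumps} with $c_q=1$, $\eta=1/(16B)$, $r=1/(4\kappa)$ and $\delta$ the side of a cell. Then $|\psi|\le\eta$ at every label and on $A\setminus Y$. The right side of \eqref{eq:cert} is at least $|Y|/(2|A|)-\eta$. Averaging over the outputs gives
\[
C_B\,\kappa^{1+1/p}M^{(d+3)/2}\,\|g-f\|_p\ge\tfrac14-\eta-\eta B\ge\tfrac18 ,
\]
which proves (a).

(b) In Proposition~\ref{prop:floor}, choose $D$, depending only on $B$ and $d$, with $C_0/D\le(3-B)/3$. Put $\ell=D^{-C_0}$ and $\tau=1/\kappa$. Let $M$ be the least positive integer with $D^{C_0}m(\kappa M)^{-d}\le(3-B)/3$, so that $M\le C_BN^{1/d}$. Every network with $\nu(\theta)\le B$ then satisfies
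\[
\big(M^2\kappa^{1+1/p}+M^{(d+3)/2}\big)\|g-f^*\|_p\ge c_B ,
\]
which proves (b).
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:dd}}

\begin{proof}[Proof of Theorem~\ref{thm:dd}]
For a large integer $T$, take the lattice teacher with
\[
\ell=T^{-1},\qquad M=T^{2d+10},\qquad\kappa=M^d,\qquad k=\kappa^d .
\]
Put $\lambda_T=\ell^3\kappa^{-3}M^{-4}$, and define
\[
m_*=(\kappa M)^d,\qquad m_\sharp=\big\lfloor\tfrac14(4C_0)^{-C_0}m_*\big\rfloor,\qquad m_0=T^{-2d}m_* .
\]
Apply Proposition~\ref{prop:floor} with $p=2$ and $\tau=s/\kappa$, where $s\in\{1,T\}$. In both cases $M^2\tau^{-3/2}\ge M^{(d+3)/2}$. So for $C_0\le D\le T^{1/C_0}$, every network of width $m$ satisfies
\begin{equation}\label{eq:ddfloor}
\nu\ge3-\frac{C_0}D-D^{C_0}\Big[s^d\frac m{m_*}+2s^{-3/2}\sqrt{\Risk/\lambda_T}\Big].
\end{equation}

\emph{A competitor at width $m_\sharp$.}
Take a cubical grid on $[0,\ell]^d$ with at most $m_\sharp$ nodes and mesh $h\le C\ell/(\kappa M)$. Write each $q\in A_z$ as a convex combination of the corners $u$ of its cell. Replace $\sigma(t-q\cdot\xi)$ by the same combination of the functions $\sigma(t-u\cdot\xi)$.

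This changes the neuron by at most $Ch$, and only where $|t-q\cdot\xi|\le Ch$. Each output therefore changes by at most $Ch^2$ in $L^1(P_d)$. The last coordinate of $\xi$ is one and $h\le\ell/M$, so at a given input only $CM^{d-1}$ of its $M^d$ neurons are affected. The uniform change is thus at most $Ch/M$. The resulting network has
\begin{equation}\label{eq:competitor}
\Risk\le Ch^3/M\le C_1\lambda_T,\qquad\nu\le\sqrt{1+d\ell^2}\le5/4,
\end{equation}
with $C_1=C_1(d)$.

Given a small $\lambda$, let $T$ be the least positive integer with $C_1\lambda_T\le\lambda$. Since $\lambda_T$ is a fixed negative power of $T$, we have $\lambda\le2C_1\lambda_T$. In particular $k\le\lambda^{-d}$, and negative powers of $T$ are bounded by positive powers of $\lambda$.

\emph{The peak.}
By \eqref{eq:competitor}, a near-minimizer at width $m_\sharp$ has $J\le\frac74\lambda+\lambda^2\le2\lambda$. Hence $\nu\le2$. Inequality \eqref{eq:ddfloor} with $s=1$ and $D=4C_0$ gives $2\ge\frac52-C\sqrt{\Risk/\lambda_T}$. Therefore $\Risk\ge c\lambda$.

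\emph{The valley.}
At width $m_0$ we have $N=(M/T^2)^d$. Theorem~\ref{thm:three} supplies a network with $\nu\le3$ and
\[
\Risk\le C\kappa^{-3}(M/T^2)^{-d-3}=C\lambda_TT^{2d+9}M^{1-d}\le C\lambda/T .
\]
A near-minimizer thus satisfies
\begin{equation}\label{eq:valley}
\tfrac12\Risk+\lambda\nu\le3\lambda+C\lambda/T,
\end{equation}
and in particular $\Risk\le7\lambda$. Use \eqref{eq:ddfloor} with $s=T$ and $D=\lfloor T^{1/(C_0+1)}\rfloor$. The bracket is at most $C/T$, so $\nu\ge3-C/D$. Together with \eqref{eq:valley}, this gives $\Risk\le C\lambda/D$ and $|\nu-3|\le C/D$.

\emph{Large widths.}
For $m\ge m_*$ the teacher is admissible. Hence $\frac12\Risk+\lambda\nu\le\lambda+\lambda^2$, and $\Risk\le3\lambda$. In \eqref{eq:cert}, take for $\varphi$ a fixed cutoff in $t$, with values in $[0,1]$ and equal to one on $[-1/4,1/4]$. This gives $\nu\ge1-d\ell^2-C\sqrt{\Risk}$. It follows that both $\Risk/\lambda$ and $|\nu-1|$ are at most $C(T^{-2}+\sqrt\lambda)$.

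\emph{Width one.}
Let $u$ be the label of the single neuron, or $u=0$ if it has none. Take smooth compactly supported functions $b_0,b_1$ with values in $[0,1]$, such that $b_0=1$ on $[-2d,2d]$, $b_1(0)=1$, and $b_1$ vanishes outside $[-1/8,1/8]$. The profile
\[
\varphi(t,y)=b_0(t/\ell)\big[1-b_1\big((t-u\cdot\xi)/\ell\big)\big]
\]
defines a certificate of cost at most $C\ell^{-3/2}$ with $\Psi(u)=0$. For each $\xi$, at least half of the points $q\in A_z$ have $|(q-u)\cdot\xi|>\ell/8$. So the right side of \eqref{eq:cert} is at least $1/4$, and $\Risk\ge c\ell^3\ge\lambda^{1/2}$.

Decreasing $c$ to absorb the constants completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Let $\mathbb P_n$ be the empirical law of the inputs, and put
\[
Z=\sup_{v,v'\in\Sph}\big|(\mathbb P_n-P_d)(\sigma_v\sigma_{v'})\big|+\frac1k\sum_{i=1}^k\sup_{v\in\Sph}\Big|\frac1n\sum_{s=1}^n\epsilon_{si}\sigma_v(x_s)\Big| .
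\]
Both function classes are bounded and Lipschitz in a parameter ranging over a bounded subset of $\R^{2d+2}$. Symmetrization and Dudley's entropy integral \cite{wainwright} give $\E Z\le Cn^{-1/2}$. Also $\E J_n(0)\le2$. With probability at least $1-C\lambda$, we therefore have $Z\le\lambda^{-1}n^{-1/2}$ and $J_n(0)\le\lambda^{-1}$.

On this event, comparison with the zero network shows that all minimizers of $J_n$ and of $J$, at every width, have $\nu\le\lambda^{-2}$. For any network with this bound, $g_i-f_i^*$ is a combination of unit neurons whose coefficients have absolute sum at most $2k\lambda^{-2}$. Expanding the square gives
\[
\Big|J_n(\theta)-J(\theta)-\frac1{2nk}\sum_s|\epsilon_s|^2\Big|\le4k^2\lambda^{-4}Z\le4\lambda^{5/2}\le\lambda^2/2
\]
for small $\lambda$. Every minimizer of $J_n$ is thus a near-minimizer of $J$, and Theorem~\ref{thm:dd} applies.
\end{proof}

\begin{thebibliography}{99}
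\bibitem{arya} R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, ``Optimal bound on the combinatorial complexity of approximating polytopes,'' arXiv:1910.14459.
\bibitem{bach} F. Bach, ``Breaking the curse of dimensionality with convex neural networks,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.
\bibitem{barron} A. R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{belkin} M. Belkin, D. Hsu, S. Ma and S. Mandal, ``Reconciling modern machine-learning practice and the classical bias--variance trade-off,'' \emph{Proc. Natl. Acad. Sci.}, vol. 116, 2019.
\bibitem{blm} J. Bourgain, J. Lindenstrauss and V. Milman, ``Approximation of zonoids by zonotopes,'' \emph{Acta Math.}, vol. 162, 1989.
\bibitem{bi} E. M. Bronshtein and L. D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol. 16, 1975.
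\bibitem{ew} W. E and S. Wojtowytsch, ``On the Banach spaces associated with multi-layer ReLU networks,'' arXiv:2007.15623.
\bibitem{haussler} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol. 69, 1995.
\bibitem{lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, 1978.
\bibitem{lm} S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol. 44, 2015.
\bibitem{makovoz} Y. Makovoz, ``Random approximants and neural networks,'' \emph{J. Approx. Theory}, vol. 85, 1996.
\bibitem{matousek96} J. Matou\v sek, ``Improved upper bounds for approximation by zonotopes,'' \emph{Acta Math.}, vol. 177, 1996.
\bibitem{matousekbook} J. Matou\v sek, \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{nakkiran} P. Nakkiran, P. Venkat, S. Kakade and T. Ma, ``Optimal regularization can mitigate double descent,'' \emph{ICLR}, 2021.
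\bibitem{neyshabur} B. Neyshabur, R. Tomioka and N. Srebro, ``Norm-based capacity control in neural networks,'' \emph{COLT}, 2015.
\bibitem{shenouda} J. Shenouda, R. Parhi, K. Lee and R. D. Nowak, ``Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{siegel} J. W. Siegel, ``Optimal approximation of zonoids and uniform approximation by shallow neural networks,'' arXiv:2307.15285.
\bibitem{siegelxu} J. W. Siegel and J. Xu, ``Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks,'' \emph{Found. Comput. Math.}, vol. 24, 2024.
\bibitem{wainwright} M. J. Wainwright, \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem{wanglin} H. Wang and W. Lin, ``Nonasymptotic theory for two-layer neural networks: Beyond the bias--variance trade-off,'' preprint, 2023.
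\bibitem{wendel} J. G. Wendel, ``A problem in geometric probability,'' \emph{Math. Scand.}, vol. 11, 1962.
\bibitem{yangshi} J.-Q. Yang and L. Shi, ``Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints,'' arXiv:2610.36854.
\bibitem{yu} H. Yu, ``The mathematical theory of double descent as shrinkage not overfitting: Matching bounds for path-regularized multilayer neural networks,'' arXiv:2503.02129.
\end{thebibliography}

\end{document}
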